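# The Limits of Cluster Recovery in Spatial Point Processes with Varying Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered coefficient models describe a point pattern by a log-linear intensity whose regression coefficients are constant on unknown regions. We determine how accurately these coefficient maps can be recovered from one pattern of order $n$ events on a fixed irregular domain, when the covariates are themselves spatial fields. Suppose the cluster boundaries have Hölder smoothness $\alpha$ and the covariates are realizations of Gaussian fields with Matérn smoothness $\nu\le2$. The minimax integrated squared error is $n^{-r+o(1)}$, where
$$r=\frac{\alpha}{(2\min(\nu,1)+1)\alpha+1}\ \text{ if }\alpha<\max(1,\nu),\qquad r=\min\Big\{\frac{\alpha+\nu}{\alpha+1+2\nu},\frac1{1+\nu}\Big\}\ \text{ if }\alpha>\max(1,\nu).$$
With fewer than three differentiable covariates, one of the lower bounds requires a stationary point. The exponent is always smaller than the classical $\alpha/(\alpha+1)$, and it jumps at $\alpha=\max(1,\nu)$, where boundaries become too rigid to follow the contours of a covariate. One estimator attains the exponent without knowing $\alpha$ or $\nu$, and it comes with a finite-sample confidence set. For $\alpha>1$, the cluster coefficients can still be estimated as efficiently as if the clusters were known.

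**Keywords:** Boundary estimation, Infill asymptotics, Minimax rate, Spatial point pattern, Varying coefficient models.

## 1. Introduction

Crimes, traffic accidents and species sightings are routinely recorded with exact coordinates, together with maps of variables that may explain them. The effect of such a variable need not be the same throughout a study region, and it can change abruptly between neighborhoods. The analyst then wants to know where the effect changes, and how far the estimated map can be trusted.

Yin and Sang (2021) formalized this problem for point patterns on complex domains. Their intensity is $\exp\{z(u)^T\beta(u)\}$ with piecewise constant $\beta$, and they fit it by a graph fused lasso. For Toronto homicides, they find a small central cluster in which light and population density act differently than elsewhere. They state an upper error bound on expanding domains, and list sharper bounds, infill asymptotics and uncertainty quantification as open problems.

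The model has a difficulty that ordinary edge detection lacks. If $\beta$ jumps by $\Delta$ across a curve, the log intensity jumps by the *contrast* $z(u)^T\Delta$. The contrast is a spatial field, and the boundary cannot be seen where it vanishes. For example, a boundary in the slope of a centered covariate disappears wherever that covariate equals its mean. Recovery therefore depends on how closely boundaries can approach the contours of the covariates, and these contours are typically fractal.

Boundary estimation without covariates is well understood. When the jump is bounded away from zero, the minimax exponent is $\alpha/(\alpha+1)$ (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). Kim and Ohn (2026) treat piecewise smooth boundaries. Tsybakov (1997) and Mammen and Tsybakov (1999) allow the signal to vanish at the boundary under a margin condition, and take the worst case over signals. Our first exponent has the same form as their rates. In our problem, however, the contrast is dictated by the observed covariates, so the margin behavior has to be derived.

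For clustered regression, introduced by Li and Sang (2019), recent theory bounds the partition error of particular procedures (Huang and Sang, 2025; Bhattacharyya and Sang, 2026; Li and Ma, 2026). A separate literature shows that covariate roughness decides whether a spatially constant effect is estimable under confounding (Bolin and Wallin, 2024; Datta and Stein, 2025; Huang, 2026). We know of no earlier result that determines how covariate regularity limits the recovery of clusters.

We find the minimax exponent conditionally on the covariates. Each coefficient may have its own partition, boundaries may meet and cross, and no minimum jump or cluster size is imposed. The proof rests on two geometric facts:

- Every contour of a continuous field shares a set of dimension almost one with some $\alpha$-Hölder graph, for any $\alpha<1$.
- For $\alpha>\max(1,\nu)$, almost surely all $\alpha$-smooth curves obey the same bound on the length they spend near a contour as straight lines do. This includes curves chosen after seeing the field.

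Section 2 gives the setting. Section 3 presents the model, the estimator and the main theorems. Section 4 gives examples and Section 5 concludes. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Observation Domain

For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, let $\Sigma(\alpha,L)$ be the set of functions $f:\mathbb R\to\mathbb R$ with $|f^{(j)}|\le L$ for $0\le j\le k$ and
$$|f^{(k)}(x)-f^{(k)}(x')|\le L|x-x'|^{\alpha-k}\quad\text{whenever }|x-x'|\le1 .$$
A *frame* is a rotation $(x,y)$ of the standard coordinates. An *$\alpha$-edge* is a set $\{y>f(x)\}$ in some frame, with $f\in\Sigma(\alpha,L)$. Hölder graphs with $\alpha<1$ are not stable under rotation. In that case we require the standard frame unless $f\in\Sigma(1,L)$. The family of $\alpha$-edges shrinks as $\alpha$ grows.

Any $K$ edges cut the plane into at most $2^K$ *cells*, obtained by intersecting the edges or their complements. Imaizumi and Fukumizu (2019) use a similar construction. The domain $D$ is a bounded union of cells, so it may have holes, concavities and corners. Linear networks are treated in Section 4. We write $|A|$ for area or length, as appropriate.

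### 2.2. Spatial Point Processes

The covariate vector $z(u)=(1,Z_1(u),\dots,Z_q(u))^T$, with $q\ge1$, is observed on $D$. Given $z$, the pattern $X$ is a Poisson process on $D$ with intensity
$$n\rho_\beta(u),\qquad \rho_\beta(u)=\exp\{z(u)^T\beta(u)\}.\tag{1}$$
Write $N(A)$ for the number of events in $A$, and $\rho_\beta(A)=\int_A\rho_\beta$. We let $n\to\infty$ with $D$ and $z$ fixed.

After rescaling, this is the design of the planar simulations of Yin and Sang (2021). Their window, coefficient pattern and covariate range grow in proportion.

## 3. Methodology

### 3.1. Spatially Varying Coefficient Models

Fix $K$, $L$ and $B$. Let $\mathcal B_\alpha$ consist of all maps $\beta:D\to[-B,B]^{q+1}$ that are constant on each cell of some $K$ $\alpha$-edges. Different coefficients may jump across different edges. The minimax risk is
$$R_n(z)=\inf_{\hat\beta}\ \sup_{\beta\in\mathcal B_\alpha}E_\beta\Big[\int_D|\hat\beta-\beta|^2\ \Big|\ z\Big].$$
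Up to normalization, the loss is the criterion $\mathrm{MISE}_\beta$ of Yin and Sang. Conditioning on $z$ allows the clusters to be related to the covariates, as neighborhoods are to income.

### 3.2. Estimation

Fix an integer $\bar\alpha\ge1$, the largest smoothness of interest. A *test region* $T$ is an intersection of at most $3K+4$ sets $\{u:Q(u)>0\}$, where each $Q$ is a polynomial of degree at most $\bar\alpha$. Let $\mathcal A$ be the family of sets
$$T\cap\{u\in D:v^Tz(u)>0\},\qquad T\text{ a test region},\ v\in\mathbb R^{q+1}.$$
These are intersections of boundedly many positivity sets of finite-dimensional function spaces. Their VC dimension is therefore at most some $V=V(K,\bar\alpha,q)$. Define
$$\Lambda(\beta)=\sup_{A\in\mathcal A}\Big|\sqrt{N(A)}-\sqrt{n\rho_\beta(A)}\Big|,\qquad \tau=3\sqrt{V\log\{2N(D)+1\}+\log(10n)} .$$
The confidence set is $\mathcal C_\alpha=\{\beta\in\mathcal B_\alpha:\Lambda(\beta)\le\tau\}$.

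The estimator is a smoothest map that fits the counts. Let $\hat\alpha$ be the largest multiple of $1/n$ in $(0,\bar\alpha]$ for which some member of $\mathcal B_{\hat\alpha}$ has $\Lambda<2\tau$. Let $\hat\beta$ be the first such member in a fixed countable $L^1$-dense subset of $\mathcal B_{\hat\alpha}$. If there is no such $\hat\alpha$, put $\hat\beta=0$. The idea of choosing the simplest function under multiscale constraints is taken from Davies et al. (2009) and Frick et al. (2014).

For inference on the coefficients we refit in three steps:

1. Discard the level sets of $\hat\beta$ with area below $1/\log n$.
2. Merge the remaining level sets whose values differ by at most $1/\log n$.
3. On each merged set $\hat G_j$, compute the Poisson maximum likelihood estimate $\tilde b_j$ of a constant coefficient vector.

### 3.3. Theoretical analysis

Put $H=\min(\nu,1)$ and
$$r=r(\alpha,\nu)=\begin{cases}\dfrac{\alpha}{(2H+1)\alpha+1},&\alpha\le\max(1,\nu),\\[3mm] \min\Big\{\dfrac{\alpha+\nu}{\alpha+1+2\nu},\ \dfrac1{1+\nu}\Big\},&\alpha>\max(1,\nu).\end{cases}\tag{2}$$

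**Assumption 1.** $K\ge3$, $L\ge3$, $B>0$ and $0<\alpha\le\bar\alpha$. The domain $D$ lies in the unit disc, has interior points, and is a union of cells of $K$ $\alpha$-edges.

**Assumption 2.** $Z_1,\dots,Z_q$ are independent, stationary, isotropic Gaussian fields on $\mathbb R^2$. Their spectral densities lie between positive multiples of $(1+|\omega|^2)^{-\nu-1}$, for some $0<\nu\le2$.

Assumption 2 covers the exponential covariance ($\nu=1/2$) and the Matérn covariances with $\nu=1$ and $\nu=3/2$. The sample paths are locally $C^{\nu'}$ for every $\nu'<\nu$.

**Assumption 3.** If $\alpha>\nu>1$, some nonzero linear combination of $Z_1,\dots,Z_q$ has a stationary point in the interior of $D$.

Assumption 3 concerns the realization and is used only for one lower bound. It is automatic when $q\ge3$, since three planar gradients are linearly dependent. It also holds whenever a covariate has an interior local extremum.

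**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\alpha\ne\max(1,\nu)$. For almost every $z$ that satisfies Assumption 3,*
$$\lim_{n\to\infty}\frac{\log R_n(z)}{\log n}=-r(\alpha,\nu).$$

The upper bound is part of the next result, which also covers $\alpha=\max(1,\nu)$.

**Theorem 2.** *For every $n$, every continuous $z$ and every $\beta\in\mathcal B_\alpha$, we have $P_\beta(\beta\in\mathcal C_\alpha\mid z)\ge1-1/n$. Under Assumptions 1 and 2, the following hold for all $z$ outside a null set that does not depend on $\alpha$.*

*(a) For each small $\delta>0$ there is a constant $C$ such that any $\beta,\beta'\in\mathcal B_\alpha$ with $\Lambda(\beta),\Lambda(\beta')\le2\tau$ satisfy*
$$\int_D|\beta-\beta'|^2\le C(\tau^2/n)^{r-\delta}.$$

*(b) $\sup_{\beta\in\mathcal B_\alpha}E_\beta[\int_D|\hat\beta-\beta|^2\mid z]\le n^{-r+o(1)}$.*

The misclassified area can be much larger than $n^{-1/2}$ even when $\alpha>1$. It lies mostly where the contrast is small, however, and so it does not affect inference on the coefficients.

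**Theorem 3.** *Let Assumptions 1 and 2 hold with $\alpha>1$, and let $z$ lie outside the null set of Theorem 2. Fix $\beta\in\mathcal B_\alpha$, and let $b_1,\dots,b_m$ be the distinct values it takes on sets $G_1,\dots,G_m$ of positive area.*

*With probability tending to one, the refit produces exactly $m$ sets. After relabeling, $|\hat G_j\triangle G_j|\to0$ in probability, and $\tilde b_j$ differs by $o_P(n^{-1/2})$ from the maximum likelihood estimator that knows $G_j$. In particular,*
$$\sqrt n(\tilde b_j-b_j)\Rightarrow N(0,I_j^{-1}),\qquad I_j=\int_{G_j}zz^Te^{z^Tb_j},$$
*with independent limits for different $j$.*

Ordinary Wald intervals on the estimated clusters are thus asymptotically valid, without sample splitting.

## 4. Examples

Table 1 evaluates (2). Its first row is the classical exponent, which is also the limit of (2) as $\nu\to0$.

**Table 1.** The minimax exponent $r$.

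| Covariates | $\alpha=1/2$ | $\alpha\uparrow1$ | $\alpha\downarrow1$ | $\alpha=2$ | $\alpha\to\infty$ |
|---|---|---|---|---|---|
| Intercept only | 1/3 | 1/2 | 1/2 | 2/3 | 1 |
| $\nu=1/2$ | 1/4 | 1/3 | 1/2 | 5/8 | 2/3 |
| $\nu=1$ | 1/5 | 1/4 | 1/2 | 1/2 | 1/2 |
| $\nu=3/2$ | 1/5 | 1/4 | 1/4 | 2/5 | 2/5 |

The three expressions in (2) correspond to three mechanisms:

- A flexible boundary can *follow* a contour, which gives the first line.
- A rigid boundary can only *cross* contours. For rough covariates the crossings are numerous, which gives $(\alpha+\nu)/(\alpha+1+2\nu)$.
- A small cluster can *hide* where its contrast vanishes, which gives the ceiling $1/(1+\nu)$.

The ceiling disappears in the classical model with a single boundary.

**Corollary 1.** *Let $D=[-\frac12,\frac12]^2$. Restrict $\beta$ to be constant on each side of one graph in the standard frame, with $f\in\Sigma(\alpha,L)$ and $|f|\le\frac14$. Under Assumption 2 with $\nu\le1<\alpha$, the minimax exponent is almost surely $(\alpha+\nu)/(\alpha+1+2\nu)$.*

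On a network, hiding determines the rate.

**Corollary 2.** *Let $D$ be a finite union of line segments, and let $\beta$ be bounded by $B$ and piecewise constant with at most $K\ge2$ change points. Under Assumption 2, the minimax exponent is almost surely $1/(1+2\nu)$. For $\nu>1$, the lower bound assumes that a nonzero combination of covariates is stationary along a segment at an interior point, which is automatic if $q\ge2$.*

With exponential covariates on a road network, the best possible error is therefore about $n^{-1/2}$, although the model has finitely many parameters.

## 5. Conclusion

The accuracy of a clustered coefficient map is governed jointly by the boundaries and the covariates. Smoother covariates make the clusters harder to locate, and the dependence on boundary smoothness is discontinuous. For $\alpha>1$, the coefficient values remain efficiently estimable in every regime.

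Several questions remain. We identify exponents but not logarithmic factors. On the line $\alpha=\max(1,\nu)$, our results only place the exponent between its two one-sided limits. We do not treat $\nu>2$, where combinations of covariates can vanish to higher order. The estimator is a statistical benchmark, and we claim no efficient algorithm for it. Finally, the Poisson assumption enters the risk upper bound only through the coverage statement. The bound therefore extends to any clustered process for which $\Lambda(\beta)\le n^{o(1)}$ with probability $1-O(1/n)$, with the threshold adjusted accordingly.

## Appendix

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $z$, $D$, $K$, $L$, $B$, $\alpha$, $\bar\alpha$ and $\delta$. They do not depend on $n$, $\beta$, the edges or $\Delta$. The letter $\delta$ denotes an arbitrarily small positive number that may change between lines. Put $\kappa=H/\nu=1/\max(1,\nu)$. In Sections A1 and A2, $J=z^T\Delta$ with $|\Delta|=1$.

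### A1. Where the contrast is small

The first lemma uses the moment method of Berman (1973) and Pitt (1978).

**Lemma 1.** *Almost surely, for every $M$ and $\delta$, the following bounds hold uniformly in $\Delta$ and $t>0$.*

*(a) $|\{u:|u|\le M,\ |J(u)|\le t\}|\lesssim t^{1-\delta}$.*

*(b) For every frame, every interval $I\subset[-M,M]$, and every polynomial $P$ of degree at most $\bar\alpha$ with coefficients bounded by $M$,*
$$|\{x\in I:|J(x,P(x))|\le t\}|\lesssim t^{\kappa-\delta}|I|^{1-H}.$$

*Proof.* Let $W=v^TZ$, where $v\in\mathbb R^q$ is a unit vector. For bounded $d$ and points $u_j$ at distance at least $d$ from $u$,
$$\operatorname{Var}\{W(u)\mid W(u_1),W(u_2),\dots\}\ge cd^{2\nu}.\tag{A1}$$
To see this, take a smooth $\phi$ supported in the open unit disc with $\phi(0)=1$, and put $\phi_d=\phi((\cdot-u)/d)$. For any real $c_j$,
$$1=\phi_d(u)-\sum_jc_j\phi_d(u_j)=(2\pi)^{-2}\int\hat\phi_d(\omega)\Big(e^{i\omega\cdot u}-\sum_jc_je^{i\omega\cdot u_j}\Big)d\omega .$$
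Cauchy–Schwarz, weighted by the spectral density, gives (A1) because $\int|\hat\phi_d|^2(1+|\omega|^2)^{\nu+1}\le Cd^{-2\nu}$.

Fix $a\in\mathbb R$, $v$, the frame, $P$, $I$ and $t\le1$. Let $Y$ be the length of $\{x\in I:|a+W(x,P(x))|\le t\}$. Write $EY^j$ as an integral over $x_1<\dots<x_j$ and condition successively. By (A1), the $i$th point contributes a factor at most $\min\{1,Ct(x_i-x_{i-1})^{-\nu}\}$, and the first contributes at most $Ct$. Hence
$$EY^j\le j!\,\{Ct^\kappa|I|^{1-H}\log(e/t)\}^j .$$
For the area $Y'$ of $\{|u|\le M:|a+W(u)|\le t\}$, use the distance from each point to the nearest preceding one. Since $\nu\le2$,
$$EY'^j\le j!\Big\{C\int_{|u|\le2M}\min(1,t|u|^{-\nu})\,du\Big\}^j\le j!\,\{Ct\log(e/t)\}^j .$$
By Markov's inequality, the desired bounds for $a+W$ fail with probability smaller than any fixed power of $t$.

For dyadic $t$, take a net of mesh $t^A$ in $v$, in $a\in[-1/t,1/t]$, and in the frame, the coefficients of $P$ and the endpoints of $I$. Its size is polynomial in $1/t$. By Borel–Cantelli, the bounds hold throughout the net for all small $t$.

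For $A$ large, Hölder continuity of $Z$ shows that rounding the parameters changes $a+W$ by at most $t$. An interval with $|I|\ge t^{1/\nu}$ lies in a net interval of at most twice its length. For shorter intervals, and for $t$ bounded below, the bounds are trivial. So they hold for all parameter values.

Finally, write $\Delta=(\Delta_0,\Delta')$. Since $Z$ is locally bounded, $|J|\ge1/2$ when $|\Delta'|$ is below a small constant. Otherwise $J/|\Delta'|$ has the form $a+W$ with $a$ bounded. ∎

All upper bounds below hold on this one event. Part (b) implies
$$|J(x,P(x))|\le t\text{ on at least half of }I\quad\Longrightarrow\quad t\gtrsim|I|^{\nu+\delta}.\tag{A2}$$

The next lemma passes from polynomials to all sufficiently smooth curves. Angel et al. (2018) prove related restriction theorems for fractional Brownian motion on the line.

**Lemma 2.** *Let $\alpha>\max(1,\nu)$. In any frame, let $f$ have $C^\alpha$ norm at most $M$ on $[-4,4]$, and put $g(x)=J(x,f(x))$. For $0<t\le1$, the $t^{1/\nu}$-neighborhood of $\{x\in[-1,1]:|g(x)|\le t\}$ has length $\lesssim t^{\kappa-\delta}$, uniformly in $f$.*

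*Proof.* Take $\nu'<\nu$ close to $\nu$, with $\nu'>1$ if $\nu>1$. The $C^{\nu'}$ norm of $g$ is at most a constant $A$. For $0<h\le1$, let $F_h$ be the set of $x\in[-1,1]$ with $|g(x)|\le h^{\nu'}$ and, if $\nu>1$, also $|g'(x)|\le(A+2)h^{\nu'-1}$. These sets increase with $h$. Let $\mu(h)$ be the length of the $h$-neighborhood of $F_h$. On that neighborhood, $|g|\lesssim h^{\nu'}$.

Put $\sigma=\max(1,\nu)/\alpha<1$ and $h_1=h^\sigma$. The neighborhood is covered by $O(\mu(h_1)/h_1)$ intervals of length $6h_1$. On each of them, $f$ is within $O(h_1^\alpha)=O(h^{\max(1,\nu)})$ of a Taylor polynomial. Replacing $f$ by this polynomial changes $g$ by $O(h^{\nu'})$. Lemma 1(b) then gives
$$\mu(h)\lesssim\mu(h_1)\,h_1^{-H}\,h^{\nu'(\kappa-\delta)} .$$
Let $\varphi(h)=\mu(h)/h^H$. For any $\eta>0$, suitable $\nu'$ and $\delta$ yield $\varphi(h)\le h^{-\eta}\varphi(h^\sigma)$ for $h\le h_0$, where $h_0$ is independent of $f$. Also $\varphi$ is bounded on $[h_0,1]$. Iterating,
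$$\mu(h)\lesssim h^{H-\eta'},\qquad \eta'=\eta/(1-\sigma).\tag{A3}$$

Now let $h=t^{1/\nu}$. If $\nu\le1$, then $\{|g|\le t\}\subset F_h$, and (A3) finishes the proof.

If $\nu>1$, take a maximal $h$-separated subset $x_1<\dots<x_N$ of $\{|g|\le t\}$. Suppose $x_{i+1}-x_i\in(d/2,d]$, where $d=2^jh\le1$. The mean value theorem gives $|g'(x_i)|\le2t/h+Ad^{\nu'-1}$, so $x_i\in F_d$. These points are $d/2$-separated, so their number is $O(\mu(d)/d)=O(h^{-\eta'})$. At most four gaps exceed $1/2$. Summing over $j$ gives $N\lesssim h^{-2\eta'}$, and the neighborhood has length $O(Nh)$. ∎

### A2. Invisible cells

Call a set $S$ *$\varepsilon$-invisible* for $J$ if every test region $T\subset S$ satisfies
$$|T\cap\{|J|>s\}|\le\varepsilon/s^2\quad\text{for all }s>0 .$$
In this section, $S$ is a cell of $3K$ $\alpha$-edges and lies in the unit disc.

**Lemma 3.** *For $0<w\le1$, $S$ contains a union $S_w$ of $O(w^{-1/\alpha})$ test regions with $|S\setminus S_w|\lesssim w$. If $\alpha\le1$, these can be taken to be rectangles of width $w^{1/\alpha}$ and height at least $w$.*

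*Proof.* Put $\ell=w^{1/\alpha}$. Use a grid of $\ell\times w$ boxes if $\alpha\le1$, and of $\ell\times\ell$ boxes if $\alpha>1$. Near the unit disc, the boundary curves meet $O(1/\ell)$ boxes. Every other box lies inside or outside $S$. Those inside form $O(1/\ell)$ vertical runs, since each run ends at a box that meets a curve.

If $\alpha\le1$, discard the boxes that meet a curve. If $\alpha>1$, replace each curve within such a box by its Taylor polynomial, shifted by $Cw$ toward $S$. This leaves a test region inside $S$. In both cases the area lost is $O(\ell w)$ per box. ∎

**Proposition 1.** *If $S$ is $\varepsilon$-invisible, then $|S|\lesssim\varepsilon^{r-\delta}$.*

*Proof.* We may assume that $\varepsilon$ is small.

**Case 1: $\nu\ge1$ and $\alpha\le\nu$.** We use the margin argument of Mammen and Tsybakov (1999). Lemmas 3 and 1(a) give
$$|S|\lesssim w+s^{1-\delta}+w^{-1/\alpha}\varepsilon s^{-2}.$$
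Take $s=w=\varepsilon^{\alpha/(3\alpha+1)}$.

**Case 2: $\nu<1$ and $\alpha\le1$.** Suppose $S$ contains a $w^{1/\alpha}\times w$ rectangle. Applying (A2) to its vertical segments shows that $|J|\gtrsim w^{\nu+\delta}$ on half of it. Invisibility forces $w^{1/\alpha+1+2\nu+2\delta}\lesssim\varepsilon$. Choose $w$ just large enough to violate this. Then $S_w$ is empty, so $|S|\lesssim w$.

**Case 3: $\alpha>\max(1,\nu)$.**

*Step 1: a common frame.* Cover the unit disc by finitely many discs of a small fixed radius $\varrho$, and consider one of them. In its own frame, write each curve as a tangent line, taken at the abscissa of the center, plus a remainder. Cut the remainder off smoothly at distance of order $\varrho$. The edges are unchanged within $2\varrho$ of the center, and the curves now have nearly constant direction.

Choose a frame whose vertical axis makes an angle at least $\pi/(6K)$ with all these tangent lines. By the implicit function theorem, all modified curves are graphs with bounded $C^\alpha$ norm on $[-4,4]$. Intersect $S$ with the diamond $|x-x_0|+|y-y_0|<2\varrho$ around the center, whose sides are also graphs. Up to a null set, we obtain
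$$S'=\{\max_if_i^-(x)<y<\min_jf_j^+(x)\}\subset S.$$
Its area is $\int\psi_+$, where $\psi=\min_{i,j}(f_j^+-f_i^-)$ is Lipschitz.

*Step 2: slots.* For each dyadic $w\in[\varepsilon,1]$, take the components of $\{\psi>w\}$ on which $\psi$ reaches $2w$. Fix a small $c_0$. Cut any component longer than $c_0w^{1/\alpha}$ into equal pieces of length between $c_0w^{1/\alpha}/2$ and $c_0w^{1/\alpha}$. Call the resulting intervals, cut or uncut, *slots*.

A slot has type $(w,\lambda)$ if its length lies in $(\lambda/2,\lambda]$, with $\lambda$ dyadic. Then $w\lesssim\lambda\lesssim w^{1/\alpha}$, so there are $O(\log^2(1/\varepsilon))$ types. Put
$$a=w\lambda,\qquad d=(w/\lambda)^{1/(\alpha-1)}.$$
We have $\lambda\lesssim d\lesssim1$, $w\lesssim d^\alpha$ and $a=\lambda^2d^{\alpha-1}\lesssim d^{\alpha+1}$. If $N_{w,\lambda}$ counts the slots of a type, then
$$|S'|\lesssim\varepsilon+\sum_{w,\lambda}aN_{w,\lambda}.\tag{A4}$$

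*Step 3: an interval of length $d$ meets $O(1)$ slots of type $(w,\lambda)$.* For slots produced by cutting, this follows from $\lambda\asymp d$.

At the left end of an uncut slot, some difference $h=f_j^+-f_i^-$ equals $w$, and the same $h$ reaches $2w$ inside the slot. Hence $h'\ge w/\lambda$ somewhere in between. Before the next slot that uses this $h$, the function must return to $w$, so $h'<0$ somewhere.

On an interval of length $cd$, with $c$ small, $h'$ is within $d^{\alpha-1}/4=w/(4\lambda)$ of a polynomial of bounded degree. That polynomial crosses the level $w/(2\lambda)$ only $O(1)$ times. This bounds the number of slots.

*Step 4: every slot lies near a point of small contrast.* On a slot, each $f_i^-$ is within $w/8$ of its Taylor polynomial, by the choice of $c_0$. The maximum of these polynomials has $O(1)$ pieces. It therefore equals one of them, say $P$, on a subinterval $I'$ with $|I'|\gtrsim\lambda$. So $S$ contains the test region
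$$\{x\in I',\ w/4<y-P(x)<3w/4\},$$
whose area is of order $a$. Put $s=C\sqrt{\varepsilon/a}$ with $C$ large. By invisibility, $|J|\le s$ on half of this region, and hence on half of some vertical translate of the graph of $P$ over $I'$. From (A2) and $\lambda\gtrsim\varepsilon$,
$$a\lambda^{2\nu}\lesssim\varepsilon^{1-\delta}.\tag{A5}$$

The region lies within vertical distance $w$ of the curve $f_i^-$ that $P$ approximates. Since $w\lesssim d^\alpha$ and $\alpha H>\nu$, moving to that curve changes $J$ by $O(d^\nu)$. Thus the slot contains a point where $|J(x,f_i^-(x))|\le t:=C\max(s,d^\nu)$.

By Lemma 2, such points are covered by $O(\varepsilon^{-\delta}t^\kappa/d)$ intervals of length $d$. This is trivially true also when $t>1$. With Step 3,
$$aN_{w,\lambda}\lesssim\varepsilon^{-\delta}\Phi,\qquad \Phi=a\max(s,d^\nu)^\kappa/d .\tag{A6}$$

*Step 5: maximizing $\Phi$.* Let $\ell_*=\varepsilon^{1/(\alpha+1+2\nu)}$.

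If $s\ge d^\nu$, then $\Phi\asymp\varepsilon^{\kappa/2}a^{1-\kappa/2}/d$ and $a\lesssim\min(d^{\alpha+1},\varepsilon d^{-2\nu})$. The first bound on $a$ gives an increasing function of $d$, because $(\alpha+1)(1-\kappa/2)>1$. The second gives a decreasing function. They agree at $d=\ell_*$, so $\Phi\lesssim\ell_*^{\alpha+H}$.

If $s<d^\nu$, then $\varepsilon d^{-2\nu}\lesssim a\lesssim d^{\alpha+1}$, so $d\gtrsim\ell_*$. By (A5), $a^{1+\nu}=a\lambda^{2\nu}d^{\nu(\alpha-1)}\lesssim\varepsilon^{1-\delta}d^{\nu(\alpha-1)}$. Therefore
$$\Phi=ad^{H-1}\lesssim\varepsilon^{-\delta}\,\varepsilon^{1/(1+\nu)}\,d^{\,\nu(\alpha-1)/(1+\nu)+H-1}.$$
This power of $d$ is largest at an end of the range $\ell_*\lesssim d\lesssim1$. Apart from $\varepsilon^{-\delta}$, the two end values are $\ell_*^{\alpha+H}$ and $\varepsilon^{1/(1+\nu)}$.

By (A4) and (A6), $|S|\lesssim\varepsilon^{-\delta}\{\ell_*^{\alpha+H}+\varepsilon^{1/(1+\nu)}\}$. For $\nu\le1$ this is the claim. For $\nu>1$ the second term dominates, and $r=1/(1+\nu)$. ∎

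### A3. Proof of Theorem 2

*Coverage.* Given $N=N(D)\ge1$, the events are independent with law $P=\rho_\beta/\rho_\beta(D)$. Let $P_N$ be their empirical law. We use the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1). Each of
$$\sup_{A\in\mathcal A}\frac{P(A)-P_N(A)}{\sqrt{P(A)}},\qquad \sup_{A\in\mathcal A}\frac{P_N(A)-P(A)}{\sqrt{P_N(A)}}$$
exceeds $t$ with probability at most $4(2N+1)^Ve^{-Nt^2/4}$. Put $\eta=1/(10n)$. With probability at least $1-8\eta$,
$$\sup_A\big|\sqrt{N(A)}-\sqrt{NP(A)}\big|\le2\sqrt{V\log(2N+1)+\log(1/\eta)} .$$
This is trivial when $N=0$. The Poisson Chernoff bound gives $|\sqrt N-\sqrt{n\rho_\beta(D)}|\le\sqrt{\log(1/\eta)}$ with probability at least $1-2\eta$. Together these imply $\Lambda(\beta)\le\tau$.

*Part (a).* The edges of $D$, $\beta$ and $\beta'$ divide $D$ into at most $8^K$ cells. On such a cell $S$, the difference $\beta-\beta'$ is a constant $\Delta$. Suppose $\Delta\ne0$, and let $J=z^T\Delta/|\Delta|$.

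For a test region $T\subset S$, the set $A=T\cap\{J>s\}$ belongs to $\mathcal A$, because $z$ includes the intercept. On $A$ we have $\rho_\beta\ge e^{|\Delta|s}\rho_{\beta'}$ and $\rho_{\beta'}\gtrsim1$. Hence
$$|\Delta|s\sqrt{|A|}\lesssim\sqrt{\rho_\beta(A)}-\sqrt{\rho_{\beta'}(A)}\le4\tau/\sqrt n .$$
The set $T\cap\{J<-s\}$ is handled in the same way. So $S$ is $(\varepsilon/|\Delta|^2)$-invisible with $\varepsilon=C\tau^2/n$, and Proposition 1 gives
$$|S|\lesssim(\varepsilon/|\Delta|^2)^{r-\delta}.\tag{A7}$$
Since $r<1$ and $\Delta$ is bounded, $|\Delta|^2|S|\lesssim\varepsilon^{r-\delta}$. Summing over the cells proves (a).

*Part (b).* Fix $\alpha'<\alpha$. On the coverage event, $\hat\alpha\ge\alpha-1/n$, so $\beta$ and $\hat\beta$ both belong to $\mathcal B_{\alpha'}$ for large $n$. Apply (a) with $\alpha'$, and use Jensen's inequality with $E\tau^2\lesssim\log n$. The complementary event contributes $O(1/n)$. Finally let $\alpha'\uparrow\alpha$, noting that $r$ is left continuous in $\alpha$. ∎

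### A4. Proof of Theorem 1

Only the lower bound remains. We first show that rough contours can be followed. The averaging over directions is of the kind used by Hunt and Kaloshin (1999). Write $\pi_\theta$ for the coordinate in direction $\theta$.

**Lemma 4.** *Let $\Gamma\subset\mathbb R^2$ be compact and connected, with more than one point, and let $0<\alpha,\gamma<1$. For almost every $\theta$ there are a compact $F\subset\Gamma$ and $c>0$ such that:*

*(i) $|u-u'|\le|\pi_\theta(u-u')|^\alpha$ for all $u,u'\in F$;*

*(ii) for every $\ell\in(0,1)$, $\pi_\theta F$ contains at least $c\ell^{-\gamma}$ points at mutual distances at least $\ell$.*

*Proof.* Choose $\alpha'\in(\alpha,1)$ and an integer $M$ so that $s=\log M/\log(8M)$ satisfies $\alpha's>\gamma$. Put $d_j=d_0(8M)^{-j}$, with $d_0<\operatorname{diam}(\Gamma)/2$.

Build a tree from any root in $\Gamma$. A node $u$ at level $j$ has $M$ children in $\Gamma$, at distances $id_j/(2M)$ from $u$, for $i=1,\dots,M$. They exist by connectedness, and they are $4d_{j+1}$-separated. The limit set $E\subset\Gamma$ carries the uniform branching measure $\mu$, and $\mu(B(u,d))\asymp d^s$ for $u\in E$ and $d\le1$.

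Fix $u\in E$ and a small dyadic $d$, and put $\eta=(2d)^{1/\alpha'}$. Call $\theta$ *bad* at scale $d$ if some $u'\in E$ has $d<|u-u'|\le2d$ and $|\pi_\theta(u-u')|<\eta$. The part of $E$ in this annulus is covered by $O((d/\eta)^s)$ discs of radius $\eta$. Each disc accounts for a set of directions of measure $O(\eta/d)$. So the bad directions have measure $O((\eta/d)^{1-s})$, which is summable over dyadic $d$.

By Borel–Cantelli and Fubini, for almost every $\theta$, $\mu$-almost every $u$ has only finitely many bad scales. Hence there is a compact $F$ with $\mu(F)>0$ and diameter below one, none of whose points has a bad scale below $\operatorname{diam}F$. On $F$ we have $|u-u'|\le|\pi_\theta(u-u')|^{\alpha'}$, which gives (i). Also, $F$ contains $\gtrsim\ell^{-\alpha's}$ points that are $\ell^{\alpha'}$-separated. Their projections give (ii). ∎

*The testing bound.* In each construction below, $J=z^T\Delta$ is a multiple of $v^TZ-a$, scaled so that $\Delta\in[-B,B]^{q+1}$ and $|\Delta|\asymp1$.

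Suppose $G$ and $A_1,\dots,A_N$ are disjoint subsets of $D$, and that all $2^N$ maps $\Delta(1_G+\sum_i\omega_i1_{A_i})$, $\omega\in\{0,1\}^N$, belong to $\mathcal B_\alpha$. Two laws that differ only in $\omega_i$ have Hellinger affinity $\exp\{-\frac n2\int_{A_i}(e^{J/2}-1)^2\}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) therefore gives
$$\max_i\ n\int_{A_i}J^2\lesssim1\quad\Longrightarrow\quad R_n(z)\gtrsim\sum_i|A_i| .\tag{A8}$$

Three of the constructions use *bumps*. Take $f_0\in\Sigma(\alpha,2)$, points $x_i$ that are $2\ell$-separated, and a small smooth $\phi\ge0$ supported in $[-1,1]$. Every function $f_0+\ell^\alpha\sum_i\omega_i\phi((\cdot-x_i)/\ell)$ lies in $\Sigma(\alpha,3)$. Let $G$ be the part of $D$ below $f_0$, and let $A_i$ be the region added by the $i$th bump. Then $|A_i|\asymp\ell^{1+\alpha}$. Below, $\nu'<\nu$ is arbitrarily close to $\nu$.

*Following a smooth contour ($\nu>1$, $\alpha<\nu$).* At a fixed interior point $u_0$ of $D$, almost surely $\partial_yZ_1(u_0)\ne0$. Take $J\propto Z_1-Z_1(u_0)$. Its zero set is locally a $C^{\nu'}$ graph, with $\nu'>\max(1,\alpha)$.

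Use the tangent frame if $\alpha\ge1$ and the standard frame otherwise. Cut the graph off to a constant outside a short interval. As the interval shrinks, the $C^\alpha$ norm of the nonconstant part tends to zero. So some $f_0\in\Sigma(\alpha,2)$ follows the contour on a fixed interval.

Place $N\asymp1/\ell$ bumps there. On each, $|J|\lesssim\ell^\alpha$. Taking $n\ell^{1+3\alpha}=1$ in (A8) gives $R_n\gtrsim n^{-\alpha/(3\alpha+1)}$.

*Following a rough contour ($\nu\le1$, $\alpha<1$).* Take a closed disc in the interior of $D$. Almost surely $Z_1$ is not constant there, so some level set disconnects the open disc. A compact totally disconnected set cannot do this (Hurewicz and Wallman, 1941, Theorem IV.4). That level set therefore contains a set $\Gamma$ as in Lemma 4.

Consider the event that some level set of $Z_1$ in the disc contains a compact $F$ satisfying (i) and (ii). For fixed $c$, this is a closed condition on $(Z_1,\theta)$, by compactness in the Hausdorff metric. So the event is jointly measurable. By Lemma 4 and Fubini, it has probability one for almost every $\theta$. By isotropy, its probability does not depend on $\theta$. It thus holds almost surely in the standard frame.

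By (i) and Hölder extension, $F$ lies on the graph of some $f_0\in\Sigma(\alpha,1)$. Take $J$ vanishing on $F$. By (ii), we can center $N\gtrsim\ell^{-\gamma}$ bumps at points of $F$. On each, $|J|\lesssim\ell^{\alpha\nu'}$. Taking $n\ell^{1+\alpha+2\alpha\nu'}=1$ gives $R_n\gtrsim\ell^{1+\alpha-\gamma}$. Letting $\gamma\uparrow1$ and $\nu'\uparrow\nu$ along sequences yields the first line of (2).

*Crossing ($\nu\le1<\alpha$).* On a horizontal segment inside $D$, take order $1/\ell$ points with spacing $2\ell$. Since $Z_1$ is bounded, the pigeonhole principle gives a level $a$ such that $|Z_1-a|\le\ell^{\nu'}$ at $N\gtrsim\ell^{\nu'-1}$ of them.

Put bumps at these points and take $J\propto Z_1-a$. On each bump, $|J|\lesssim\ell^{\nu'}$. Taking $n\ell^{1+\alpha+2\nu'}=1$ gives $R_n\gtrsim n^{-(\alpha+\nu')/(\alpha+1+2\nu')}$.

*Hiding.* There are a contrast $J$ and an interior point $u_0$ with $|J(u)|\lesssim|u-u_0|^{\nu'}$. For $\nu\le1$, any interior point will do. For $\nu>1$, use Assumption 3. Let $G$ be empty and let $A_1$ be an equilateral triangle of side $h$ around $u_0$. It is a cell of three straight edges. Taking $nh^{2+2\nu'}=1$ gives $R_n\gtrsim n^{-1/(1+\nu')}$.

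The last two constructions give the second line of (2). ∎

### A5. Proof of Theorem 3

Fix $\alpha'\in(1,\alpha)$. With probability tending to one, $\hat\beta\in\mathcal B_{\alpha'}$ and (A7) holds for $\beta$ and $\hat\beta$, with a positive exponent and $\varepsilon=C\log n/n$.

*The clusters.* A retained level set of $\hat\beta$, with value $\hat b$, shares a cell of area $\gtrsim1/\log n$ with some $G_j$. By (A7),
$$|\hat b-b_j|\le n^{-1/2}(\log n)^C.\tag{A9}$$
For $i\ne j$ we then have $|\hat b-b_i|\gtrsim1$. So (A7) bounds the area of the intersection with $G_i$ by $n^{-c}$, for some $c>0$. The discarded area is $O(1/\log n)$. Merging therefore produces exactly $m$ sets, and $|\hat G_j\triangle G_j|\to0$.

*The bias.* Let $S\subset\hat G_j\cap G_i$, $i\ne j$, be a cell on which $\hat\beta=\hat b$. It is $C\varepsilon$-invisible for $J=z^T(b_i-\hat b)/|b_i-\hat b|$.

For dyadic $w\in[\varepsilon,1]$, let $U_w=S_w\setminus S_{2w}$, with $S_w$ from Lemma 3 and $S_2=\emptyset$. These sets cover $S$ up to area $O(\varepsilon)$, and
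$$|U_w\cap\{|J|>s\}|\lesssim\min\{w,\ |S|,\ w^{-1/\alpha'}\varepsilon s^{-2}\}.$$
Integrating over $s$ and summing over $w$,
$$\int_S|J|\lesssim\varepsilon+\sum_w\sqrt{\varepsilon\,w^{-1/\alpha'}\min(w,|S|)}\lesssim\varepsilon+\sqrt\varepsilon\,|S|^{(\alpha'-1)/(2\alpha')}=o(n^{-1/2}).$$
Combining this with (A9) and $|S|\le n^{-c}$,
$$\int_{\hat G_j}|z|\,|\rho_\beta-e^{z^Tb_j}|=o_P(n^{-1/2}).\tag{A10}$$

*The noise.* Put $\mathbb U_n(G)=n^{-1/2}\{\sum_{u\in X\cap G}z(u)-n\int_Gz\rho_\beta\}$. Subgraphs of $\alpha'$-Hölder functions have $L^2$ bracketing entropy $O(\eta^{-2/\alpha'})$ at radius $\eta$ (van der Vaart and Wellner, 1996, Corollary 2.7.3). Rotations and boundedly many Boolean operations preserve this order.

Since $\alpha'>1$, the bracketing integral is finite. The functions $z1_G$, with $G$ a union of cells, therefore form a Donsker class (van der Vaart and Wellner, 1996, Theorem 2.5.6). Conditioning on $N(D)=n\rho_\beta(D)+O_P(\sqrt n)$ and using asymptotic equicontinuity gives $\mathbb U_n(\hat G_j)=\mathbb U_n(G_j)+o_P(1)$.

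*The expansion.* By (A10), the score on $\hat G_j$ at $b_j$, divided by $\sqrt n$, equals $\mathbb U_n(G_j)+o_P(1)$. The log-likelihood is concave. Its Hessian divided by $n$ converges to $-I_j$, uniformly on shrinking neighborhoods of $b_j$, and $I_j$ is positive definite by Lemma 1(a). Hence
$$\sqrt n(\tilde b_j-b_j)=I_j^{-1}\mathbb U_n(G_j)+o_P(1).$$
The estimator that knows $G_j$ has the same expansion. The central limit theorem for Poisson integrals over the disjoint sets $G_j$ completes the proof. ∎

### A6. Proofs of the corollaries

*Corollary 1.* The crossing construction gives the lower bound. For the upper bound, take $K=4$ and use any member of the restricted class with $\Lambda<2\tau$. Let $f,\hat f$ be the true and fitted curves, and let $\Delta$ be the true jump.

The cells above both curves and below both curves have area at least $1/4$. By (A7), the fitted values are within $O(\sqrt\varepsilon)$ of the true ones. If $|\Delta|^2\lesssim\varepsilon$, the loss is $O(\varepsilon)$. Otherwise both cells between the curves are $\varepsilon'$-invisible for their respective contrasts, with $\varepsilon'=C\varepsilon/|\Delta|^2$.

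Repeat Case 3 of Proposition 1 with $\varepsilon'$ and different slots. Divide the axis into intervals of length $\lambda\asymp c_0w^{1/\alpha}$, and keep those on which $\sup|f-\hat f|\ge w$. By Taylor approximation and Markov's inequality for polynomials, $f-\hat f$ has constant sign and modulus at least $5w/8$ on a subinterval of length $\gtrsim\lambda$. So one of the two cells contains a test region as in Step 4, of thickness $w/4$.

Now $d\asymp\lambda$, so Step 3 is immediate, and (A5) forces $d\lesssim\ell_*^{1-\delta}$. Step 5 then gives only the term $\ell_*^{\alpha+\nu-\delta}$. Multiplying by $|\Delta|^2$ completes the proof.

*Corollary 2.* Use subsegments as test regions, and take any member of the class with $\Lambda<2\tau$. The argument of Section A3 splits the network into boundedly many invisible intervals. By (A2), an $\varepsilon$-invisible interval $S$ satisfies $|S|^{1+2\nu+\delta}\lesssim\varepsilon$, which gives the upper bound. For the lower bound, use the hiding construction with an interval of length $h$ and $nh^{1+2\nu'}=1$. ∎

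## References

Angel, O., Balka, R., Máthé, A., Peres, Y., 2018. Restrictions of Hölder continuous functions. Trans. Amer. Math. Soc. 370, 4223–4247.

Berman, S.M., 1973. Local nondeterminism and local times of Gaussian processes. Indiana Univ. Math. J. 23, 69–94.

Bhattacharyya, S., Sang, H., 2026. Consistent spatial clustering of complex objects via Bregman geometry. arXiv:2610.04166.

Bolin, D., Wallin, J., 2024. Spatial confounding under infill asymptotics. arXiv:2403.18961.

Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. 9, 323–375.

Datta, A., Stein, M.L., 2025. Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Davies, P.L., Kovac, A., Meise, M., 2009. Nonparametric regression, confidence regions and regularization. Ann. Statist. 37, 2597–2625.

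Frick, K., Munk, A., Sieling, H., 2014. Multiscale change point inference. J. R. Stat. Soc. B 76, 495–580.

Huang, K., Sang, H., 2025. Consistent Bayesian spatial domain partitioning using predictive spanning tree methods. Preprint.

Huang, X., 2026. The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Hunt, B.R., Kaloshin, V.Y., 1999. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. Nonlinearity 12, 1263–1275.

Hurewicz, W., Wallman, H., 1941. Dimension Theory. Princeton University Press.

Imaizumi, M., Fukumizu, K., 2019. Deep neural networks learn non-smooth functions effectively. Proceedings of AISTATS.

Kim, K., Ohn, I., 2026. Rate-optimal neural boundary detection from unlabeled noisy images. arXiv:2606.00715.

Korostelev, A.P., Tsybakov, A.B., 1993. Minimax Theory of Image Reconstruction. Springer.

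Li, F., Sang, H., 2019. Spatial homogeneity pursuit of regression coefficients for large datasets. J. Amer. Statist. Assoc. 114, 1050–1062.

Li, K., Ma, W., 2026. A deep learning model for spatially clustered data via differentiable cluster assignment. arXiv:2608.14968.

Mammen, E., Tsybakov, A.B., 1995. Asymptotical minimax recovery of sets with smooth boundaries. Ann. Statist. 23, 502–524.

Mammen, E., Tsybakov, A.B., 1999. Smooth discrimination analysis. Ann. Statist. 27, 1808–1829.

Pitt, L.D., 1978. Local times for Gaussian vector fields. Indiana Univ. Math. J. 27, 309–330.

Tsybakov, A.B., 1997. On nonparametric estimation of density level sets. Ann. Statist. 25, 948–969.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.

Yin, L., Sang, H., 2021. Fused spatial point process intensity estimation with varying coefficients on complex constrained domains. arXiv:2102.11157.
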